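# How Many Independence Statements Imply the Global Markov Property of a Mixture of DAGs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global Markov property of a mixture of directed acyclic graphs (DAGs) may list exponentially many conditional independence (CI) statements. We ask how far the list can be shortened when one mixing variable is hidden and the $p$ other variables are observed. We first give a local Markov property that yields the global one through the graphoid axioms. For every mixture, it is within a factor $O(p^2)$ of the shortest list from which the global property can be derived by Shannon's inequalities, intersection and composition. We then allow every inference that is valid for both strictly positive finite distributions and non-singular Gaussians. If at most $k$ variables lie on feedback loops, the shortest list has worst-case length $\Theta(2^{k/4}(p-k+1)^2)$, and mixtures of two DAGs attain this order. Finally, we separate the two notions of length exponentially. A mixture of two DAGs over $8m+2$ variables needs at least $2^m$ statements under the rules above, yet $11m+1$ statements imply its global property for all such distributions.

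**Keywords:** Causality, Local Markov Property, Mixture of DAGs, Feedback, Lower Bounds

## 1. The Problem

An investigator who wants to check a causal model cannot test every CI statement that it entails. For a single DAG over $p$ variables there is no need to. The local Markov property has one statement per variable, and these statements imply all the others (Lauritzen et al., 1990).

Strobl (2019) describes feedback and non-stationarity by a mixture of DAGs,
$$
f(X)=\sum_t f(T=t)\prod_{x\in X} f\big(x\mid \mathrm{Pa}_t(x),T=t\big),
$$
where $T$ is a hidden time variable and some factors do not depend on it. He proposes a global Markov property for this model, with causal discovery in view. Saeed et al. (2020) report a counterexample to that criterion and give a replacement, which Strobl (2023) adopts. They also show that the replacement misses no entailed CI statement. The content of the global property therefore cannot be improved. We ask whether its *length* can.

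A small example shows the difficulty. Let $a$ be a parent of $e$ and $e'$ in the loop
$$
r\to e\to r'\to e'\to r. \tag{1}
$$
One DAG omits $e'\to r$ and the other omits $e\to r'$. Let $T$ act on $r$, $r'$ and an otherwise isolated variable $z$. The global property separates $a$ from $z$ given the empty set and given the whole loop. It does not separate them given any non-empty proper part of the loop. With $m$ loops we get $2^m$ separating sets, and no two of them differ in a single variable.

We prove three things. First, every mixture has an explicit local Markov property that is nearly shortest under the usual rules of inference (Theorems 1 and 2). Second, its worst-case length is optimal up to a constant factor even when every valid inference is allowed (Theorem 3). Third, on particular mixtures the usual rules are exponentially wasteful (Theorem 4).

The closest earlier work concerns single graphs. Spirtes (1995) showed that the ordinary local and global properties differ in the presence of cycles, and (1) is modeled on his cyclic example. Richardson (2003) handled hidden variables through Markov blankets in maximal ancestral sets, and our blanket statements adapt his idea. Forré and Mooij (2017) gave related properties for cyclic graphs. Hu and Evans (2022) shortened Richardson's list. Jeong et al. (2025) bounded it by $O(p2^s)$, where $s$ is the size of the largest confounded component, and showed that it can be exponentially long. Their results need no positivity, but their lower bound concerns one particular list. For maximal ancestral graphs, one statement per missing edge suffices under intersection and composition (Sadeghi and Lauritzen, 2014). Theorem 4 rules out an analogue for mixtures.

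We also borrow parity distributions as counterexamples (Geiger and Pearl, 1993) and the submodular view of CI inference (Studený, 2005). Valid inferences beyond Shannon's inequalities are well known (e.g., Matúš, 1999). The new point in Theorem 4 is that they can shorten a graphical Markov property exponentially.

## 2. Preliminaries

### 2.1 Graphs and Distributions

Lower-case letters denote variables and capitals denote sets. We write $K+u$ for $K\cup\{u\}$. The *family* of a vertex consists of the vertex and its parents. The *moral graph* of a DAG joins two vertices when they lie in a common family. A vertex counts as its own ancestor and descendant.

A *statement* is a triple $(A,B\mid C)$ of disjoint sets, read as $A\perp\!\!\!\perp B\mid C$ and identified with $(B,A\mid C)$. Statements with $A$ or $B$ empty always hold, and we omit them from all lists. A distribution is *regular* if it is strictly positive on a product of finite sets or is a non-singular Gaussian. Sums stand for integrals in the Gaussian case.

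We use three classical facts.

**Lemma 1** (Lauritzen et al., 1990). *In a DAG, $C$ d-separates $A$ from $B$ if and only if $C$ separates them in the moral graph of the ancestors of $A\cup B\cup C$.*

**Lemma 2** (Spirtes et al., 2000, Theorem 3.2). *Every DAG has a non-singular Gaussian distribution whose CI statements are exactly its d-separations.*

**Lemma 3** (Hammersley–Clifford; Lauritzen, 1996, Theorem 3.9). *Let $f$ be regular. Suppose that any two non-adjacent vertices of an undirected graph are independent given all the others. Then $f$ is a product of positive functions of the maximal cliques.*

### 2.2 The Mixture Graph

The set $X$ of $p$ observed variables is divided into *stationary* and *non-stationary* variables. A mixture consists of *sub-DAGs* $\mathcal G_1,\dots,\mathcal G_q$ over $X+T$. In each of them, $T$ has no parents and its children are the non-stationary variables.

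A stationary variable $v$ has the same parent set $\mathrm{Pa}(v)\subseteq X$ in every sub-DAG. We call the edges into stationary variables *fixed*. A variable lies on a *feedback loop* if it lies on a directed cycle in the union of the sub-DAGs.

Strobl's mother graph places the sub-DAGs side by side. Merging its copies of $T$ gives the *mixture graph* $\mathcal M$ of Saeed et al. (2020). Let $x^j$ be the copy of $x$ in $\mathcal G_j$, and let $[A]$ be the set of all copies of members of $A$. The *global Markov property* is the list
$$
\mathcal I(\mathcal M)=\{(A,B\mid C) : [C]\text{ d-separates }[A]\text{ from }[B]\text{ in }\mathcal M\},
$$
where $A,B,C\subseteq X$.

### 2.3 Rules of Inference

The *semigraphoid axioms* say that $(A,B\cup D\mid C)$ is equivalent to the pair $(A,B\mid C)$, $(A,D\mid B\cup C)$. Two further rules also conclude $(A,B\cup D\mid C)$:

- *intersection*, from $(A,B\mid C\cup D)$ and $(A,D\mid B\cup C)$;
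- *composition*, from $(A,B\mid C)$ and $(A,D\mid C)$.

The *graphoid axioms* are the semigraphoid axioms together with intersection. Regular distributions obey them, and Gaussians also obey composition. Repeated intersection gives
$$
(u,B\mid (U\setminus\{u\})\cup C)\text{ for all }u\in U\quad\Longrightarrow\quad (U,B\mid C). \tag{2}
$$

For a real function $h$ on the subsets of $X$, put
$$
\Delta h(A,B\mid C)=h(A\cup C)+h(B\cup C)-h(A\cup B\cup C)-h(C).
$$
This quantity obeys the chain rule
$$
\Delta h(A,B\cup D\mid C)=\Delta h(A,B\mid C)+\Delta h(A,D\mid B\cup C). \tag{3}
$$
We call $h$ *submodular* if $\Delta h\ge0$. The *Shannon rule* infers a statement $s$ from a list if $\Delta h(s)=0$ for every submodular $h$ such that $\Delta h$ vanishes on the list. It covers every inference that rests only on the non-negativity of conditional mutual information, including the semigraphoid axioms.

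Apply Lemma 2 to $\mathcal M$, and let $h_0(V)$ be the Gaussian entropy of $[V]$. Then $h_0$ is submodular, and $\Delta h_0$ vanishes exactly on $\mathcal I(\mathcal M)$. The same Gaussian shows that $\mathcal I(\mathcal M)$ is closed under all of the above rules.

## 3. New Definitions

We measure length in two ways.

**Definition 1.** A list $\mathcal B\subseteq\mathcal I(\mathcal M)$ is a *basis* if every regular distribution that satisfies $\mathcal B$ satisfies $\mathcal I(\mathcal M)$. It is a *formal basis* if $\mathcal I(\mathcal M)$ can be derived from it by repeated use of the Shannon rule, intersection and composition. We write $\beta(\mathcal M)$ and $\beta_{\rm form}(\mathcal M)$ for the least sizes of a basis and a formal basis.

A sublist that yields $\mathcal I(\mathcal M)$ through the graphoid axioms is a basis in both senses. We build ours from the following statements.

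**Definition 2.** Let $a$ be stationary, let $\mathrm{Ch}(a)$ be its set of *stationary* children, and let $K\subseteq\mathrm{Ch}(a)$. A directed path of positive length from $a$, lying in a single sub-DAG, *escapes* $K$ if its second vertex is not in $K$. Let $W(a,K)$ be the set of members of $X$ at which no escaping path ends. We call $K$ a *closed set of $a$* if $K\subseteq W(a,K)$. For closed $K$, put
$$
\mathrm{Mb}(a,K)=\big(\mathrm{Pa}(a)\cup K\cup\mathrm{Pa}(K)\big)\setminus\{a\},\qquad R(a,K)=W(a,K)\setminus(\mathrm{Mb}(a,K)+a).
$$
The *blanket statement* $\sigma(a,K)$ is $(a,R(a,K)\mid\mathrm{Mb}(a,K))$.

Acyclicity gives $a\in W(a,K)$. A child of $a$ that lies in $W(a,K)$ belongs to $K$. An escaping path can be extended along any fixed edge, so
$$
W(a,K)\text{ contains the parents of each of its stationary members.} \tag{4}
$$
Hence $\mathrm{Mb}(a,K)\subseteq W(a,K)$ for closed $K$.

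The semigraphoid axioms derive $(a,B\mid C)$ from $\sigma(a,K)$ whenever $\mathrm{Mb}(a,K)\subseteq C$ and $B\cup C\subseteq W(a,K)$. We call such a statement a *part* of $\sigma(a,K)$.

**Lemma 4.**

1. *Every blanket statement belongs to $\mathcal I(\mathcal M)$.*
2. *Let $(A,B\mid C)\in\mathcal I(\mathcal M)$. After exchanging $A$ and $B$ if necessary, there is a set $U\supseteq A$ of stationary variables, disjoint from $B\cup C$, such that each $u\in U$ has a closed set $K_u$ with*
$$
\mathrm{Mb}(u,K_u)\subseteq U\cup C,\qquad U\cup B\cup C\subseteq W(u,K_u).
$$

*Proof.* (1) A child of $a^j$ that is an ancestor of $[W(a,K)]$ lies in $[K]$. Thus all neighbors of $a^j$ in the moral graph of Lemma 1 lie in $[\mathrm{Mb}(a,K)]$.

(2) Let $H$ be the moral graph of the ancestors of $[A\cup B\cup C]$. Once $[C]$ is deleted, $T$ is connected to at most one of $[A]$ and $[B]$. We may assume that it is not connected to $[A]$. Let $\widetilde U$ consist of the vertices connected to $[A]$ in $H\setminus[C]$. This set avoids $T$ and $[B]$. Families are cliques, so:

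$(*)$ If the family of a vertex of $H$ meets $\widetilde U$, then it lies in $\widetilde U\cup[C]$. In particular, that vertex is stationary.

Let $U$ be the set of variables with a copy in $\widetilde U$. They are stationary by $(*)$. Given $u^j\in\widetilde U$, follow a directed path from $u^j$ until it first meets $[A\cup B\cup C]$. Applying $(*)$ at each step shows that all edges of this path are fixed. The path therefore exists in every sub-DAG, so all of $[U]$ lies in $H$.

By $(*)$, an edge of $H$ that meets $\widetilde U$ lies in the family of a stationary vertex of $[U\cup C]$. It therefore occurs in every copy. A path inside $\widetilde U$ avoids $T$, so it can be repeated in every copy. Hence $\widetilde U=[U]$.

Put $K_u=\mathrm{Ch}(u)\cap(U\cup C)$. Then $(*)$ gives the first inclusion. It also shows that a directed path from $u$ to $U\cup B\cup C$ in any sub-DAG has its second vertex in $K_u$. This gives the second inclusion, and hence $K_u$ is closed. ∎

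Closed sets can be numerous even without feedback, so we group them.

**Definition 3.** For distinct $u,v\in\mathrm{Ch}(a)$, write $u\rightsquigarrow v$ if $u$ is an ancestor of $v$ in some sub-DAG. A *knot* of $a$ is a strongly connected component of $\rightsquigarrow$ with at least two members. Two closed sets of $a$ belong to the same *class* if they contain the same knots.

For example, $\{e,e'\}$ is a knot of $a$ in (1).

A set $K\subseteq\mathrm{Ch}(a)$ is closed exactly when it lies in $W(a,\mathrm{Ch}(a))$ and contains all $\rightsquigarrow$-predecessors of its members. A closed set therefore contains each knot entirely or not at all. Each class is preserved by unions and intersections, so it has a least member $K^-$ and a greatest member $K^+$.

The relation $\rightsquigarrow$ is acyclic on $K^+\setminus K^-$. The members of the class are the sets $K^-\cup\{v_1,\dots,v_j\}$, where $v_1,\dots,v_n$ is any topological order of $K^+\setminus K^-$ and $0\le j\le n$. Fix one such order. We call its $n+1$ blanket statements the *ladder* of the class.

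**Lemma 5.** *The ladder of a class of $a$, together with the statements $\sigma(v,\emptyset)$ for $v\in\mathrm{Ch}(a)$, yields every blanket statement of the class through the graphoid axioms.*

*Proof.* Any two topological orders are linked by adjacent exchanges that keep the order topological. It therefore suffices to take distinct $u,v\notin K$ with $K$, $K+u$, $K+v$ and $K+u+v$ closed, and to derive $\sigma(a,K+v)$ from $\sigma(a,K)$, $\sigma(a,K+u+v)$, $\sigma(u,\emptyset)$ and $\sigma(v,\emptyset)$.

The parents of $u$ lie in $W(a,K+u)$ and descend from $u$ in no sub-DAG. They thus lie in $W(a,K)$, and likewise so do the parents of $v$. Moreover, $W(a,K)$ contains no descendant of $v$, and $W(a,K+v)$ contains no descendant of $u$. Put
$$
D=\mathrm{Mb}(a,K+v),\qquad P=\mathrm{Pa}(u)\setminus(D+a),\qquad Q=R(a,K+v)\setminus P.
$$
We separate $a$ from $P$ and from $Q$ in turn.

1. The statement $(a,P\mid D\setminus\{v\})$ is a part of $\sigma(a,K)$, and $(v,P\mid (D\setminus\{v\})+a)$ is a part of $\sigma(v,\emptyset)$. The semigraphoid axioms give $(\{a,v\},P\mid D\setminus\{v\})$ and then $(a,P\mid D)$.
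2. The statement $(a,Q\mid (D\cup P)+u)$ is a part of $\sigma(a,K+u+v)$, and $(u,Q\mid (D\cup P)+a)$ is a part of $\sigma(u,\emptyset)$. Intersection gives $(\{a,u\},Q\mid D\cup P)$ and hence $(a,Q\mid D\cup P)$.

Together these give $(a,P\cup Q\mid D)$, which is $\sigma(a,K+v)$. ∎

We next show that the non-stationary variables tell the classes apart.

**Definition 4.** The set $\mathrm{Dr}(V)$ of *drivers* of $V\subseteq X$ consists of the non-stationary variables from which a directed path of fixed edges, possibly of length zero, leads to $V$. A *gate* of a knot is a driver of the knot that descends from one of its members in some sub-DAG. Let $\kappa_a(V)$ be the set of knots of $a$ that have a gate in $\mathrm{Dr}(V)$.

By (4), $V\subseteq W(a,K)$ implies $\mathrm{Dr}(V)\subseteq W(a,K)$.

**Lemma 6.**

1. *Every knot has at least two gates, and different knots of $a$ share no gate. All members and gates of a knot lie on feedback loops.*
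2. *If $K$ is closed and $K\subseteq V\subseteq W(a,K)$, then $\kappa_a(V)$ is the set of knots contained in $K$.*

*Proof.* (1) Take a $\rightsquigarrow$-cycle in the knot, and realize each link by a directed path in a sub-DAG. Some link contains a non-stationary variable, since otherwise the fixed edges would contain a cycle. The last non-stationary variable on such a link is a gate.

Suppose all these gates equal $w$. Start at $w$ on one such link, and follow the cycle to the first vertex $u$ of the next link that contains a non-stationary variable. (This may be the same link.) We have used only fixed edges. But some sub-DAG has a directed path from $u$ to $w$, so it has a cycle. This contradiction gives two gates.

If two knots share a gate, then passing through it gives a $\rightsquigarrow$-link from each knot to the other. The knots thus coincide. Finally, a knot and its gates lie in one strongly connected component of the union of the sub-DAGs.

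(2) The gates of a knot inside $K$ lie in $\mathrm{Dr}(V)$. The gates of any other knot are reached by paths that escape $K$. They therefore lie outside $W(a,K)\supseteq\mathrm{Dr}(V)$. ∎

Some classes of one variable only repeat what other variables already say. We discard them.

**Definition 5.** A class of $a$ is *open* if $R(a,K)$ contains a non-stationary variable for some member $K$. Otherwise it is *sealed*. A sealed class is *redundant* if, for every member $K$ and every $b\in R(a,K)$, some closed set $L$ in an open class of $b$ satisfies
$$
\mathrm{Mb}(b,L)\subseteq W(a,K)\subseteq W(b,L). \tag{5}
$$
All other classes, including all open ones, are *essential*. Let $\eta(\mathcal M)$ be the largest number of essential classes of a stationary variable, or $0$ if no variable is stationary.

The *local Markov property* $\mathcal L(\mathcal M)$ consists of the ladders of the essential classes and the statements $\sigma(a,\emptyset)$ for all stationary $a$.

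## 4. Main Results

**Theorem 1** (Local Markov Property). *For every mixture, $\mathcal L(\mathcal M)$ is contained in $\mathcal I(\mathcal M)$ and yields it through the graphoid axioms.*

*Proof.* The inclusion is Lemma 4(1). Lemma 5 gives every blanket statement of every essential class.

Next let $K$ lie in a redundant class of $a$. Write $W=W(a,K)$, take $b\in R(a,K)$, and choose $L$ as in (5). The variable $a$ is neither a parent nor a child of $b$, and no child of $a$ lies in $L\subseteq W$. Any of these would put $b$ in $\mathrm{Mb}(a,K)$. Hence $a\notin\mathrm{Mb}(b,L)$. It follows that $(b,a\mid W\setminus\{a,b\})$ is a part of $\sigma(b,L)$, which we have already derived. Applying (2) over all $b\in R(a,K)$ gives $\sigma(a,K)$.

We now have every blanket statement. Let $(A,B\mid C)\in\mathcal I(\mathcal M)$, and take $U$ from Lemma 4(2). For each $u\in U$, the statement $(u,B\mid (U\setminus\{u\})\cup C)$ is a part of $\sigma(u,K_u)$. Then (2) gives $(U,B\mid C)$ and hence $(A,B\mid C)$. ∎

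On no mixture can the usual rules do much better.

**Theorem 2** (Lower Bound for Every Mixture). *Every mixture over $p$ variables satisfies*
$$
\eta(\mathcal M)\ \le\ \beta_{\rm form}(\mathcal M)\ \le\ |\mathcal L(\mathcal M)|\ \le\ p+\tfrac12p(p+1)\,\eta(\mathcal M).
$$
*In particular, $|\mathcal L(\mathcal M)|\le\frac12p(p+3)\,\beta_{\rm form}(\mathcal M)$.*

*Proof.* The second inequality follows from Theorem 1. The third holds because a ladder of $a$ has at most $1+|\mathrm{Ch}(a)|$ statements, and these numbers sum to at most $p(p+1)/2$. Nothing can be derived from the empty list, as $h(V)=-|V|^2$ shows. Thus $\beta_{\rm form}\ge1$ whenever $\mathcal L(\mathcal M)$ is non-empty, and the last claim follows from the display.

It remains to prove the first inequality. Fix an essential class of $a$. We choose a member $K$, a variable $b\in R(a,K)$ and a function $\chi$ with values in $\{0,1\}$. Write $W=W(a,K)$.

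- If the class is open, choose $K$ and $b$ with $b$ non-stationary. Let $\chi(V)=1$ exactly when $\kappa_a(V)=\kappa_a(W)$.
- If the class is sealed, choose $K$ and $b$ so that no $L$ in an open class of $b$ satisfies (5). Let $\chi(V)=1$ exactly when $\mathrm{Dr}(V)=\mathrm{Dr}(W)$.

In both cases $\chi(V)$ depends only on $\mathrm{Dr}(V)$, and $\chi(V)=1$ implies $\kappa_a(V)=\kappa_a(W)$. Define $g(V)=-\chi(V)$ if $a,b\in V$, and $g(V)=0$ otherwise.

*Step 1: an invariance.* Let $(u,c\mid C)\in\mathcal I(\mathcal M)$ for single variables $u$ and $c$. Name them so that $u\in U$ in Lemma 4(2). Put $V_1=U\cup C$ and $V_2=V_1+c$. The members of $U$ are stationary and have their parents in $V_1$, so $\mathrm{Dr}(U)\subseteq\mathrm{Dr}(C)$. Therefore
$$
\chi(C)=\chi(C+u)=\chi(V_1),\qquad \chi(C+c)=\chi(C+u+c)=\chi(V_2). \tag{6}
$$
We claim that $\chi(V_1)=\chi(V_2)$ whenever $u\in\{a,b\}$.

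In the open case we must have $u=a$, since $u$ is stationary. Lemma 6(2), applied to $K_u$, gives $\kappa_a(V_1)=\kappa_a(V_2)$, and the claim follows.

In the sealed case we may assume that $\mathrm{Dr}(V)=\mathrm{Dr}(W)$ for some $V\in\{V_1,V_2\}$, since otherwise both values are zero. It suffices to show that the class of $K_u$ is sealed. Indeed, every driver of $V_2$ lies in $W(u,K_u)$. It would then lie in $\mathrm{Mb}(u,K_u)\subseteq V_1$, so that $\mathrm{Dr}(V_1)=\mathrm{Dr}(V_2)$. There are two cases.

1. Let $u=a$. Lemma 6(2) puts $K_u$ in the class of $K$, which is sealed.

2. Let $u=b$. Put $L=\mathrm{Ch}(b)\cap W$. We show that $W\subseteq W(b,L)$. Let $\pi$ be a directed path in a sub-DAG from $b$ to some $x\in W$, with second vertex $v$. We need $v\in L$. If all vertices of $\pi$ are stationary, this follows from (4).

   Otherwise the last non-stationary vertex of $\pi$ lies in $\mathrm{Dr}(W)=\mathrm{Dr}(V)\subseteq W(b,K_b)$. Hence $v\in K_b\subseteq V$. So $v$ is stationary, and its drivers lie in $\mathrm{Dr}(W)\subseteq W$. Suppose that $v\notin W$. Then some path $\pi'$ from $a$ to $v$ escapes $K$. All its vertices after $a$ lie outside $W$, so none is a driver of $v$. Thus $\pi'$ uses only fixed edges. Continuing it along $\pi$ gives an escaping path to $x\in W$, a contradiction.

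   We conclude that $W\subseteq W(b,L)$. Hence $L$ is closed and, by (4), satisfies (5). Its class is sealed by the choice of $b$. Lemma 6(2), applied to $L\subseteq W$ and to $K_b\subseteq V$, puts $K_b$ in the same class.

*Step 2: the values of $\Delta g$.* If $u\notin\{a,b\}$, then (6) gives $\Delta g(u,c\mid C)=0$. If $u\in\{a,b\}$ and $c\notin\{a,b\}$, then $g(C)=g(C+c)=0$, and Step 1 gives $g(C+u)=g(C+u+c)$. So $\Delta g$ vanishes again. If $\{u,c\}=\{a,b\}$, then $\Delta g(u,c\mid C)=\chi(C+a+b)$.

Now let $(A,B\mid C)\in\mathcal I(\mathcal M)$. Order $A$ and $B$ so that $a$ and $b$ come last where they occur. Expanding by (3) gives one term from $\mathcal I(\mathcal M)$ for each pair in $A\times B$. Hence
$$
\Delta g(A,B\mid C)=\begin{cases}\chi(A\cup B\cup C)&\text{if one of }a,b\text{ is in }A\text{ and the other is in }B,\\ 0&\text{otherwise.}\end{cases} \tag{7}
$$

*Step 3: a list closed under the rules.* Let $\mathcal C=\{s\in\mathcal I(\mathcal M):\Delta g(s)=0\}$. We have $\Delta g\ge0$ on $\mathcal I(\mathcal M)$ and $\Delta h_0>0$ outside it. For small $\varepsilon>0$, the function $h=h_0+\varepsilon g$ is therefore submodular, and $\Delta h$ vanishes exactly on $\mathcal C$. So $\mathcal C$ is closed under the Shannon rule.

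Suppose that intersection or composition yields $s=(A,B\cup D\mid C)$ from premises in $\mathcal C$. Then $s\in\mathcal I(\mathcal M)$. If $\Delta g(s)\ne0$, we may assume by (7) that one of $a,b$ is in $A$ and the other is in $B$. Equations (3) and (7) then give
$$
\Delta g(s)=\Delta g(A,B\mid C)=\Delta g(A,B\mid C\cup D).
$$
One of the last two statements is a premise, which is a contradiction. So $\mathcal C$ is closed under all three rules.

*Step 4: counting.* The list $\mathcal C$ omits $\sigma(a,K)$, because $\chi(W)=1$. Every formal basis therefore contains a statement $(A,B\mid C)\notin\mathcal C$. By (7), it satisfies $\kappa_a(A\cup B\cup C)=\kappa_a(W)$. By Lemma 6(2), this set of knots identifies the class. Different essential classes of $a$ thus require different statements. ∎

The function $h_0+\varepsilon g$ behaves like an entropy as far as the rules can tell, but it need not come from a distribution. Bounding $\beta$ from below requires actual distributions, which we construct next.

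**Theorem 3** (Worst Case under All Valid Inferences). *Let $p\ge4$ and $0\le k\le p$. Consider the mixtures over $p$ variables in which at most $k$ variables lie on feedback loops. Each of them satisfies*
$$
\beta(\mathcal M)\le|\mathcal L(\mathcal M)|\le 96\cdot2^{k/4}(p-k+1)^2 .
$$
*One of them has two sub-DAGs and satisfies*
$$
\beta(\mathcal M)\ge\tfrac1{324}\,2^{k/4}(p-k+1)^2 .
$$
*The lower bound holds even if a basis need only work for strictly positive binary distributions.*

*Proof.* *Upper bound.* Theorem 1 gives $\beta\le|\mathcal L|$. We count the statements in all ladders, which include every $\sigma(a,\emptyset)$.

Order the stationary variables topologically by the fixed edges. Suppose that the $i$th one, $a$, has $\nu$ knots. By Lemma 6(1), we have $4\nu\le k$, and at least $2\nu$ variables are non-stationary. Hence $|\mathrm{Ch}(a)|\le p-2\nu-i$. At least $2\nu$ of these children lie in knots. So $a$ has at most $2^\nu$ classes, and each ladder has at most $p+1-4\nu-i$ statements. Summing over all possible $i$ and $\nu$ gives
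$$
|\mathcal L(\mathcal M)|\le\sum_{\nu=0}^{\lfloor k/4\rfloor}2^\nu\binom{p+1-4\nu}{2}.
$$
For $\nu=\lfloor k/4\rfloor-d$ we have $p+1-4\nu\le4(d+1)(p-k+1)$. The bound follows from $\sum_{d\ge0}(d+1)^22^{-d}=12$.

*The mixture for the lower bound.* Let $n\ge1$ and $m\ge0$ satisfy $5n-1+4m\le p$. The non-stationary variables are $y_1,\dots,y_n$, $w_1,\dots,w_n$, and $r_l,r_l'$ for $1\le l\le m$. The stationary variables are:

| Variable | Parents |
|---|---|
| $a_i$, $1\le i\le n$ | none |
| $c_i$, $1\le i\le n$ | $a_i$ and every $y_t$ with $t\ne i$ |
| $v_j$, $1\le j<n$ | $w_j$ and $a_1,\dots,a_n$ |
| $e_l$, $1\le l\le m$ | $r_l$ and $a_1,\dots,a_n$ |
| $e_l'$, $1\le l\le m$ | $r_l'$ and $a_1,\dots,a_n$ |

We add isolated stationary variables to reach $p$. Besides the fixed edges and the edges from $T$:

- $\mathcal G_1$ contains all edges $a_i\to y_i$ and $e_l\to r_l'$;
- $\mathcal G_2$ contains all edges $c_i\to w_1$, $v_j\to w_{j+1}$ and $e_l'\to r_l$.

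Both graphs are acyclic. The only feedback loops are $m$ copies of (1). We show that every basis has at least $n^22^m$ statements.

*The distributions.* Fix $i,j\in\{1,\dots,n\}$ and $J\subseteq\{1,\dots,m\}$. Put $s_0=a_i$, and let $s_1,\dots,s_d$ list the $r_l$ with $l\notin J$. Put
$$
\Pi=\{w_j\}\cup\{y_t:t\ne i\}\cup\{r_l:l\in J\}.
$$
Let every variable take the values $\pm1$, and define the strictly positive distribution
$$
f_{ijJ}=2^{-p}\Big(1+\tfrac12\,s_d\prod_{x\in\Pi}x\Big)\prod_{t=1}^{d}\Big(1+\tfrac12\,s_{t-1}s_t\Big).
$$
The sequence $s_0,\dots,s_d,\Pi$ is a Markov chain. Each variable absent from the formula is independent of all the others. Summing over $s_1,\dots,s_d$ leaves a multiple of
$$
1+2^{-d-1}a_i\prod_{x\in\Pi}x. \tag{8}
$$

*Each distribution violates the global property.* Let
$$
K=\{c_i,v_1,\dots,v_{j-1}\}\cup\{e_l,e_l':l\in J\}.
$$
A path from $a_i$ that escapes $K$ ends at $y_i$, at $c_t$ with $t\ne i$, at $v_t$ with $t\ge j$, at $w_t$ with $t>j$, or in a loop $l\notin J$. Here we use that $a_i\to y_i$ and $c_t\to w_1$ never occur in the same sub-DAG.

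Thus $K$ is closed and $w_j\in R(a_i,K)$. The set $\mathrm{Mb}(a_i,K)$ contains the rest of $\Pi$ and none of $s_1,\dots,s_d$. By (8), $f_{ijJ}$ violates $(a_i,w_j\mid\mathrm{Mb}(a_i,K))$. Every basis must therefore contain a statement that $f_{ijJ}$ violates.

*No statement serves two distributions.* Suppose that $f_{ijJ}$ violates $(A,B\mid C)\in\mathcal I(\mathcal M)$. Put $V=A\cup B\cup C$ and apply Lemma 4(2). The members of $A$ are stationary, and $a_i$ is the only stationary variable in the formula for $f_{ijJ}$. So $a_i\in A$, and $a_i$ depends on $B$ given $C$.

Write $K'=K_{a_i}$. Then $V\subseteq W(a_i,K')$, and the non-stationary members of $\mathrm{Mb}(a_i,K')$ lie in $C$. This has three consequences.

1. We have $y_i\notin V$, because the edge $a_i\to y_i$ escapes $K'$.
2. If $r_l\in V$, then $e_l'\in K'$. Hence $e_l\in K'$, and so $r_l\in C$.
3. If $w_t\in V$, then $c_i,v_1,\dots,v_{t-1}\in K'$. Hence $C$ contains $w_1,\dots,w_{t-1}$ and all of $y_1,\dots,y_n$ except $y_i$.

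If $V$ contained any of $s_1,\dots,s_d$, the first of them would lie in $C$. Given that variable, $a_i$ would be independent of the rest of $V$. So $V$ contains none of them.

By (8), dependence now requires $\Pi\subseteq V$ and $\Pi\cap B\ne\emptyset$. Items 2 and 3 put $\Pi\setminus\{w_j\}$ inside $C$, so $w_j\in B$. Item 3 then excludes from $V$ every $w_t$ with $t>j$.

We can now read the triple from $V$. The index $i$ is the only one with $y_i\notin V$, the index $j$ is the largest with $w_j\in V$, and $J=\{l:r_l\in V\}$. Every basis thus has at least $n^22^m$ statements.

*Parameters.* Take $m=\min(\lfloor k/4\rfloor,\lfloor p/4\rfloor-1)$ and $n=\lfloor(p-4m+1)/5\rfloor$. Then $4m\le k$ and $2^m\ge2^{k/4}/4$. Since $p-4m+1\ge5$, we also have $n\ge1$ and $n\ge(p-k+1)/9$. The lower bound follows. ∎

Theorem 3 separates the costs of the two phenomena that mixtures were designed to model. A single stationary DAG needs at most $p$ statements. Non-stationarity without feedback raises the worst case to $\Theta(p^2)$, and unrestricted feedback raises it to $\Theta(2^{p/4})$.

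## 5. Examples

We first revisit the three-DAG mixture in Figure 4 of Strobl (2019). Its stationary variables are $X_i$, $X_k$ and $X_m$, and none has a stationary child. By Theorem 1, its whole global property follows through the graphoid axioms from
$$
X_i\perp\!\!\!\perp X_k,\qquad X_k\perp\!\!\!\perp\{X_i,X_l,X_m\},\qquad X_m\perp\!\!\!\perp\{X_i,X_j,X_k\}\mid X_l .
$$

Our second example shows that $\beta$ cannot replace $\beta_{\rm form}$ in Theorem 2. Take $m\ge1$ copies of (1) and insert a stationary variable into every edge:
$$
r_l\to x_l\to e_l\to y_l\to r_l'\to x_l'\to e_l'\to y_l'\to r_l,\qquad l=1,\dots,m.
$$
Add a parent $a$ of all $e_l$ and $e_l'$, and a variable $z$ adjacent only to $T$. The non-stationary variables are $z$ and all $r_l,r_l'$. The first sub-DAG omits the edges $y_l'\to r_l$, and the second omits the edges $y_l\to r_l'$. Call the mixture $\mathcal M_m$.

**Theorem 4** (Exponential Gap). *The mixture $\mathcal M_m$ has two sub-DAGs and $8m+2$ variables, and*
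$$
\beta(\mathcal M_m)\le 11m+1,\qquad\beta_{\rm form}(\mathcal M_m)\ge2^m .
$$

*Proof.* Put $E_l=\{x_l,e_l,x_l',e_l'\}$ and $F_l=\{r_l,y_l,r_l',y_l'\}$. For $J\subseteq\{1,\dots,m\}$, let $E_J$ and $F_J$ be the unions over $l\in J$. The subscript $-l$ denotes all indices except $l$, and no subscript denotes all indices.

The knots of $a$ are the pairs $\{e_l,e_l'\}$, and its closed sets are the unions of knots. Its blanket statements are
$$
\sigma_J=(a,\;F_J+z\mid E_J),\qquad J\subseteq\{1,\dots,m\}.
$$
They belong to $2^m$ different classes, all of which are open because of $z$. Theorem 2 gives $\beta_{\rm form}\ge2^m$.

Now let $\mathcal B$ consist of the $m+1$ statements $\sigma_J$ with $|J|\ge m-1$, together with all blanket statements of the other stationary variables. Each member of $E_l$ has two closed sets, while $y_l$ and $y_l'$ have one each. Hence $|\mathcal B|\le11m+1$. Let $f$ be a regular distribution that satisfies $\mathcal B$. By Theorem 1, it suffices to prove every $\sigma_J$.

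Each $u\in E_l$ has a single child, which is stationary. So $W(u,\mathrm{Ch}(u))=X$, and the corresponding blanket lies in $(E_l\cup F_l)+a$. We also have $a\perp\!\!\!\perp F+z\mid E$. Lemma 3 therefore applies to the graph whose maximal cliques are $F+z$ and the sets $E_l+a$ and $E_l\cup F_l$. It gives positive functions with
$$
f=\gamma(F,z)\prod_{l=1}^m\phi_l(a,E_l)\,\psi_l(E_l,F_l). \tag{9}
$$

Summing out loop $l$ leaves $\prod_{j\ne l}\phi_j\psi_j$ multiplied by
$$
\rho_l(a,F_{-l},z)=\sum_{E_l,F_l}\phi_l(a,E_l)\,\psi_l(E_l,F_l)\,\gamma(F,z).
$$
Fix any value of $E_{-l}$. By $\sigma_{-l}$, the marginal density is then a function of $a$ times a function of $(F_{-l},z)$. The same is true of $\prod_{j\ne l}\phi_j\psi_j$. Hence there are positive functions with
$$
\rho_l(a,F_{-l},z)=\lambda_l(a)\,\mu_l(F_{-l},z). \tag{10}
$$

Fix $J$. We give each loop $l\notin J$ its own value $\alpha_l$ of the variable $a$, and define
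$$
G\big((\alpha_l)_{l\notin J},F_J,z\big)=\sum_{E_l,F_l\,:\,l\notin J}\gamma(F,z)\prod_{l\notin J}\frac{\phi_l(\alpha_l,E_l)\,\psi_l(E_l,F_l)}{\lambda_l(\alpha_l)} .
$$
All terms are positive, so we may sum over any chosen loop $l\notin J$ first. By (10), the result does not involve $\alpha_l$. Thus $G$ depends on none of the $\alpha_l$. Setting all of them equal to $a$ and using (9), we obtain
$$
f(a,E_J,F_J,z)=\Big[\prod_{l\notin J}\lambda_l(a)\prod_{l\in J}\phi_l(a,E_l)\Big]\Big[G(F_J,z)\prod_{l\in J}\psi_l(E_l,F_l)\Big].
$$
The first factor depends only on $(a,E_J)$, and the second does not depend on $a$. This proves $\sigma_J$. ∎

The inserted variables matter because they keep the blanket of $a$ away from the factor $\gamma$ that ties the loops together. Each loop can then be given its own value of $a$. In the shorter loops of Theorem 3 the variables $r_l$ belong to the blanket, and the exponential cost remains under every valid inference.

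## 6. Conclusion

We gave a local Markov property for a mixture of DAGs and bounded the room for improvement. Under the Shannon rule, intersection and composition, it is within a factor $O(p^2)$ of the shortest on every mixture. Under all inferences valid for regular distributions, its worst-case length $\Theta(2^{k/4}(p-k+1)^2)$ is optimal up to a constant factor. Individual mixtures can nevertheless have exponentially shorter bases that the usual rules do not find.

We have not determined $\beta(\mathcal M)$ for each individual mixture. We also have not treated distributions that violate intersection, further hidden variables, or several mixing variables.
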